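\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\Fb}{\overline{F}}

\title{Exact strong converse exponent for almost all quantum codes,\\ and the codes that beat it on the erasure channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wilde and Winter showed that almost all entanglement generation codes for the erasure channel have exponentially small fidelity at rates above capacity. We determine how far this statement can be improved. For every finite-dimensional channel, we give a min--max formula for the mean fidelity of an optimally decoded random code of size $M$. It is accurate up to universal constant factors and an additive term $O(M^{-2}\log M)$. It follows that almost all codes of rate $R>0$ have strong converse exponent exactly $\min\{2R,\sup_{\alpha>1}\frac{\alpha-1}{\alpha}(R-\widetilde I_\alpha)\}$, where $\widetilde I_\alpha$ is the single-letter sandwiched R\'enyi coherent information at the input state of the ensemble. For every erasure channel with $0<p\le1/2$, we find an explicit rate, smaller than the logarithm of the input dimension, above which some codes are exponentially better than almost all codes and than all stabilizer codes. For the $50\%$ qubit erasure channel this happens at every positive rate, and at small rates such codes violate the Wilde--Winter bound itself. Finally, we find the fraction of codes reaching a given fidelity, including the leading constant of its logarithm, when that fidelity is far above the mean and a constant factor below the optimum.
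\end{abstract}

\section{Introduction}

Random codes achieve the coherent information of any quantum channel (see \cite{HSW08}, for example). For the erasure channel on a $d$-dimensional input,
\begin{equation}
\cN_p(\rho)\equiv(1-p)\rho+p\ket e\bra e,\qquad 0<p\le 1/2,\quad d\ge2,
\end{equation}
they achieve the quantum capacity $(1-2p)\log d$ \cite{BDS97}. A strong converse concerns larger rates, and asserts that the fidelity there tends to zero.

After the ``pretty strong converse'' of Morgan and Winter \cite{MW14}, Wilde and Winter \cite{WW14} proved a strong converse for \emph{almost all} codes. They drew the initial state of a rate-$R$ code for $\cN_p^{\otimes n}$ from the Haar measure, and bounded its mean fidelity by a quantity $g=O(2^{-n\gamma_{\rm WW}(R)})$, where
\begin{equation}\label{eq:ww}
\gamma_{\rm WW}(R)\equiv\max_{0\le s\le1}\frac{sR-\log\left[(1-p)d^s+pd^{-s}\right]}{1+s}.
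\end{equation}
They also showed that at most a fraction $4\exp(-cDg^2)$ of the codes have fidelity above $2g$. Here $c$ is a constant and $D=2^{nR}d^n$ is the dimension of the space of codes.

An exponential strong converse is now known for all codes. Kondra \emph{et al.}\ proved it for degradable and antidegradable channels \cite{K26}, and Cheng and Tomamichel \cite{CT26} and Beigi and Tomamichel \cite{BT26} proved it for every finite-dimensional channel. The exponent of the \emph{best} code is expressed in \cite{CT26} through a regularized sandwiched R\'enyi coherent information. For the erasure channel with $p<1/2$, random codes are optimal to second order at every fixed error \cite{W26}. These results do not give the exponent of a typical code, and they do not count the codes that do better.

In this paper, we settle both points, and we show that the words ``almost all'' cannot be removed from the bound of \cite{WW14}.
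\begin{enumerate}
\item (Typical codes) For every finite-dimensional channel, one min--max expression gives the mean fidelity of a random code of size $M$, up to universal factors and an additive $O(M^{-2}\log M)$ (Theorem~\ref{thm:oneshot}). This leads to an exact single-letter exponent at all positive rates (Theorem~\ref{thm:exponent}). For $\cN_p$, the answer is \eqref{eq:ww} with the denominator deleted.
\item (Exceptional codes) For $\cN_p$, there are exponentially better codes at every rate above an explicit threshold, which is smaller than $\log d$. If $p=1/2$ and $d=2$, the threshold is zero, and at small rates these codes have an exponent smaller than \eqref{eq:ww} (Theorem~\ref{thm:exceptional}).
\item (Their fraction) For any channel, let $F^*$ be the optimal fidelity. If $f$ is much larger than the mean fidelity and $f/F^*$ stays below a constant less than one, then the fraction of codes with fidelity at least $f$ is $(1-f/F^*)^{(1+o(1))D}$ (Theorem~\ref{thm:fraction}).
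\end{enumerate}

The conclusion of \cite{WW14} sketches why random codes for a general channel should fail above the coherent information. The closest quantitative results concern decoupling. Cheng, Dupuis, and Gao proved strong converse bounds for Haar-random decoupling \cite{CDG26}, and Cheng, Gao, Li, and Qiu found exact exponents for its partial-trace version \cite{CGLQ26}. Both works use the trace distance, which does not determine the exponent of a small fidelity. Exact fidelity exponents are known for optimal protocols, as in \cite{CT26} and, for state merging, \cite{BCRT26}. Our main tools are the noncommutative Khintchine inequality \cite{LP91,HM07} and a moment estimate of Buchholz \cite{B01}. The former also appears in recent work on randomness extraction \cite{RC26}.

Section~\ref{sec:codes} fixes the coding model. Section~\ref{sec:oneshot} proves the one-shot formula, and Section~\ref{sec:exponent} derives the exponent and evaluates it for the erasure channel. Section~\ref{sec:exceptional} constructs and counts the exceptional codes. The appendix contains a side result: on $\cN_p$, no stabilizer code beats the Haar average by more than a factor depending only on $d$.

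\section{Random entanglement generation codes}\label{sec:codes}

All spaces are finite dimensional, and $\log$ is to base two. Let $\cN$ be a channel from $X$ to $B$, with Stinespring isometry $V:X\to BE$. We write $\pi$ for a maximally mixed state. For a vector $\xi$, normalized or not, $\xi_B$, $\xi_{AB}$, and so on denote the marginals of $\ket\xi\bra\xi$. Throughout, $\sigma$ ranges over full-rank states on $B$, and $\tau$ ranges over all states on $E$.

A code of size $M\ge2$ is a unit vector $\phi\in AX$ with $|A|=M$. Alice keeps $A$ and sends $X$, and Bob applies the best decoder for $\phi$. Accordingly, for $\xi\in ABE$ we set
\begin{equation}
F(\xi)\equiv\max_{\mathcal D_{B\to\hat B}}\bra\Phi\mathcal D(\xi_{AB})\ket\Phi,
\end{equation}
where $\Phi_{A\hat B}$ is maximally entangled of rank $M$, and we write $F(\phi)$ for $F(V\phi)$. The function $\sqrt F$ is a maximum of seminorms, and hence a seminorm. It satisfies
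\begin{equation}\label{eq:trivial}
M^{-2}\|\xi\|^2\le F(\xi)\le\|\xi\|^2,
\end{equation}
since Bob can always output $\pi$. Let $F^*$ be the maximum of $F$ over codes of size $M$.

To define random codes, fix an input state $\rho$ with a purification $\varphi\in X'X$, and put $\psi\equiv V\varphi$. Let $G:X'\to A$ have independent complex Gaussian entries of mean zero and variance $1/M$, so that $\EE\, G^\dagger G=I$. Let $\mathbb P_\rho$ be the distribution of $G\varphi/\|G\varphi\|$ when the law of $G$ is weighted by $\|G\varphi\|^2$. This is a Gaussian ensemble in the spirit of \cite{HSW08}, normalized as in \cite{JRW94}. Its mean fidelity is
\begin{equation}
\Fb(\rho)=\EE\,F(G\psi),
\end{equation}
with the expectation taken under the unweighted law. If $\rho=\pi$, the norm and direction of $G\varphi$ are independent, so \emph{$\mathbb P_\pi$ is the Haar measure used in \cite{WW14}}. That paper also requires $\phi_A$ to have rank $M$, which holds almost surely whenever $M\le\operatorname{rank}\rho$.

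We need one family of information quantities. For $\xi\in X'BE$ and $0<s\le1$, let
\begin{equation}\label{eq:Ns}
N_s(\xi)\equiv\inf_\sigma\left\|\sigma^{-s/2}\xi_{X'B}\,\sigma^{-s/2}\right\|_{1/(1-s)}
=\inf_\sigma\max_\tau\bra\xi\sigma^{-s}\otimes\tau^s\ket\xi .
\end{equation}
The second form, from \cite{MDSFT13}, follows from the Schmidt decomposition and H\"older's inequality. For a unit vector, $\log N_s=s\widetilde I_\alpha(X'\rangle B)$, where $\widetilde I_\alpha$ is the sandwiched R\'enyi coherent information \cite{MDSFT13,WWY14} of order $\alpha=1/(1-s)$. For every $\xi\in ABE$,
\begin{equation}\label{eq:arimoto}
F(\xi)=N_1(\xi)/M\qquad\text{and}\qquad F(\xi)\le M^{-s}N_s(\xi).
\end{equation}
The equality is the operational meaning of min-entropy \cite{KRS09}, and it shows that $\sqrt{N_1}$ is a seminorm. The inequality is the Sharma--Warsi bound \cite{SW13} for the sandwiched divergence (see also \cite{CT26}).

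\section{One-shot formula for the fidelity of a random code}\label{sec:oneshot}

The quantity that governs the fidelity is
\begin{equation}\label{eq:Xi}
\Xi_M(\rho)\equiv\inf_\sigma\max_\tau J(\sigma,\tau),\qquad
J(\sigma,\tau)\equiv\Tr\left\{V\rho V^\dagger\,\frac{I_B\otimes\tau}{I_B\otimes\tau+M\sigma\otimes I_E}\right\}.
\end{equation}
The operators in the quotient commute. The quotient equals $T/(I+T)$ with $T=\sigma^{-1}\otimes\tau/M$, and it equals $(I+M\sigma\otimes\tau^{-1})^{-1}$ when $\tau>0$. Hence $J$ is concave in $\tau$ and convex in $\sigma$.

\begin{theorem}\label{thm:oneshot}
For every channel, every input state $\rho$, and every $M\ge2$,
\begin{equation}
\max\left\{\frac{\Xi_M(\rho)}4,\frac1{M^2}\right\}\le\Fb(\rho)\le23\,\Xi_M(\rho)+\frac{46\log M}{M^2}.
\end{equation}
\end{theorem}

Both directions rest on splitting $\psi$ into a part with small $N_1$ and a part with small norm.

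\begin{lemma}\label{lem:split}
We have
\begin{equation}\label{eq:split}
\Xi_M(\rho)=\min_{\psi=\psi'+\psi''}\left\{N_1(\psi')/M+\|\psi''\|^2\right\},
\end{equation}
and a minimizer satisfies $\|\psi'\|\le1$.
\end{lemma}

\begin{proof}
For $T\ge0$, completing the square gives
\[
\bra\psi T(I+T)^{-1}\ket\psi=\min_{\psi'}\left\{\bra{\psi'}T\ket{\psi'}+\|\psi-\psi'\|^2\right\}.
\]
Take $T=\sigma^{-1}\otimes\tau/M$. The expression in braces is convex in $\psi'$ and affine in $\tau$, so Sion's minimax theorem lets us exchange $\max_\tau$ and $\min_{\psi'}$. Taking the infimum over $\sigma$ gives \eqref{eq:split}, where the minimum is attained because the objective is continuous and coercive. At a minimizer, stationarity under scaling of $\psi'$ gives $\operatorname{Re}\langle\psi|\psi'\rangle=\|\psi'\|^2+N_1(\psi')/M$, so $\|\psi'\|\le1$.
\end{proof}

\subsection{The lower bound}

We use the inequality of Lust-Piquard and Pisier \cite{LP91}, with the constant of Haagerup and Musat \cite{HM07}. For matrices $x_i$ and independent standard complex Gaussians $g_i$, it states that
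\begin{equation}\label{eq:nck}
\EE\Big\|\sum_ig_ix_i\Big\|_1\ge\frac1{\sqrt2}\inf_{x_i=y_i+z_i}\Big\{\Tr\Big(\sum_iy_i^\dagger y_i\Big)^{1/2}+\Tr\Big(\sum_iz_iz_i^\dagger\Big)^{1/2}\Big\}.
\end{equation}

Fix $\tau$, and write $\chi\equiv\tau^{1/2}\psi=\sum_j\ket j_{X'}\chi_j$, viewing each $\chi_j$ as a matrix from $B$ to $E$. By Uhlmann's theorem, $F(\xi)$ is at least the (squared) fidelity between $\xi_{AE}$ and $\pi_A\otimes\tau$. Therefore
\begin{equation}\label{eq:uhl}
F(G\psi)\ge\frac1M\Big\|\sum_{a,j}g_{aj}x_{aj}\Big\|_1^2,\qquad g_{aj}\equiv\sqrt M\,G_{aj},\quad x_{aj}\equiv M^{-1/2}\ket a\otimes\chi_j .
\end{equation}
Given any decomposition $x_{aj}=y_{aj}+z_{aj}$, set
\[
\chi'_j\equiv M^{-1/2}\sum_a\bra ay_{aj},\qquad\chi''_j\equiv M^{-1/2}\sum_a\bra az_{aj}.
\]
These define vectors with $\chi=\chi'+\chi''$. The operator Cauchy--Schwarz inequality gives $\chi_j'^\dagger\chi'_j\le\sum_ay_{aj}^\dagger y_{aj}$, so the first trace in \eqref{eq:nck} is at least $\Tr\sqrt{\chi'_B}$.

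The second trace is the trace norm of the block row $[z_{aj}]_{a,j}$. Regard this row as an $M\times M$ block matrix whose $(a',a)$ block is $[\bra{a'}z_{aj}]_j$. The sum of its diagonal blocks is $\sqrt M\,[\chi''_j]_j$, and a partial trace cannot increase the trace norm. So the second trace is at least $\sqrt M\Tr\sqrt{\chi''_E}$. Combining \eqref{eq:nck}, \eqref{eq:uhl}, and Jensen's inequality, we find
\begin{equation}\label{eq:lb1}
\Fb(\rho)\ge\frac12\inf_{\chi=\chi'+\chi''}\left\{\frac1M\Big(\Tr\sqrt{\chi'_B}\Big)^2+\Big(\Tr\sqrt{\chi''_E}\Big)^2\right\}.
\end{equation}

Both traces are trace norms of matrices, and they do not increase when $E$ is projected onto the support of $\tau$. We may thus take $\chi'=\tau^{1/2}\psi'$ and $\chi''=\tau^{1/2}\psi''$ with $\psi=\psi'+\psi''$. The two squares in \eqref{eq:lb1} become
\[
a(\tau,\psi')\equiv\inf_\sigma\bra{\psi'}\sigma^{-1}\otimes\tau\ket{\psi'},\qquad
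b(\tau,\psi'')\equiv\Big\|\sqrt\tau\sqrt{\psi''_E}\Big\|_1^2,
\]
where we used $(\Tr\sqrt\omega)^2=\inf_\sigma\Tr\omega\sigma^{-1}$. Each function is continuous and non-negative. Each is convex in the vector, being the square of a seminorm. Each is also concave in $\tau$: the first is an infimum of linear functions, and the second is a fidelity. We maximize \eqref{eq:lb1} over $\tau$ and apply Sion's theorem:
\begin{equation}
\Fb(\rho)\ge\frac12\inf_{\psi=\psi'+\psi''}\max_\tau\left\{\frac aM+b\right\}
\ge\frac14\inf_{\psi=\psi'+\psi''}\left\{\frac1M\max_\tau a+\max_\tau b\right\}.
\end{equation}
For the last step, take $\tau$ to be the average of the two separate maximizers. Now $\max_\tau b=\|\psi''\|^2$, and Sion's theorem gives $\max_\tau a=N_1(\psi')$. Lemma~\ref{lem:split} then yields $\Fb(\rho)\ge\Xi_M(\rho)/4$. The bound $\Fb(\rho)\ge M^{-2}$ follows from \eqref{eq:trivial}.

\subsection{The upper bound}

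The difficulty here is that Bob chooses his decoder after seeing $G$. We control his advantage with a moment of order about $\log M$. For matrices $\eta_j$ and a permutation $\nu\in S_m$, let
\[
t_\nu(\eta)\equiv\sum_{j_1,\dots,j_m}\Tr\left\{\eta_{j_1}^\dagger\eta_{j_{\nu(1)}}\cdots\eta_{j_m}^\dagger\eta_{j_{\nu(m)}}\right\}.
\]
The next estimate is due to Buchholz \cite{B01}. We include the reflection argument for completeness.

\begin{lemma}\label{lem:buch}
$|t_\nu(\eta)|\le\max\big\{\Tr(\sum_j\eta_j^\dagger\eta_j)^m,\ \Tr(\sum_j\eta_j\eta_j^\dagger)^m\big\}$.
\end{lemma}

\begin{proof}
Place the $2m$ factors on a circle. Then $\nu$ pairs daggered with undaggered factors, and paired factors share an index. Cut the circle into two arcs of $m$ factors, and sum over the indices internal to each arc. This gives $t_\nu=\sum_k\Tr U_kW_k$, where $k$ lists the remaining indices. By Cauchy--Schwarz,
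\[
|t_\nu|^2\le\sum_k\Tr U_kU_k^\dagger\cdot\sum_k\Tr W_k^\dagger W_k=t_{\nu'}t_{\nu''},
\]
where $\nu'$ and $\nu''$ are the pairings obtained by gluing each arc to its mirror image. Thus, if $\nu$ maximizes $|t_\nu|$, so does the reflection of either arc.

Start from a maximizer, and reflect an arc that ends at some factor and omits its partner. The result contains a pair of neighbors. Next, suppose a maximizer contains $2\ell$ consecutive factors forming $\ell$ pairs of neighbors, and reflect the arc that ends at the last of them. If $2\ell\le m$, the length of this run doubles. Otherwise all pairs in the result are pairs of neighbors. We therefore reach a maximizer that pairs only neighbors, and its value is one of the two stated traces.
\end{proof}

\begin{lemma}\label{lem:upper}
If $\xi\in X'BE$ and $\|\xi\|\le1$, then $\EE F(G\xi)\le22\left(N_1(\xi)/M+2M^{-2}\log M\right)$.
\end{lemma}

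\begin{proof}
Assume $\xi\ne0$, and take any $\lambda>N_1(\xi)$. Then $\xi_{X'B}\le\lambda I\otimes\sigma_0$ for some full-rank state $\sigma_0$. The state $\sigma\equiv(\sigma_0+\xi_B/\|\xi\|^2)/2$ satisfies
\[
C\equiv\sigma^{-1/2}\xi_{X'B}\,\sigma^{-1/2}\le2\lambda I,\qquad\xi_B\le2\sigma .
\]
Let $m\equiv\lceil\log M\rceil+1$, so that $2\le m\le\min\{M,2\log M\}$. Put $s\equiv1-1/m$ and $\eta\equiv\sigma^{-s/2}\xi$. From $\eta_B\le2\sigma^{1/m}$ and the Araki--Lieb--Thirring inequality, respectively, we get
\begin{align}
\Tr\eta_B^m&\le2^m,\label{eq:row}\\
\Tr\eta_E^m=\Tr\left(\sigma^{1/2m}C\sigma^{1/2m}\right)^m\le\Tr\sigma C^m&\le(2\lambda)^{m-1}.\label{eq:col}
\end{align}

Write $\eta=\sum_j\ket j\eta_j$, now viewing $\eta_j$ as a matrix from $E$ to $B$, and let $Y\equiv\sum_{a,j}G_{aj}\ket a\otimes\eta_j$. Then $YY^\dagger=\sigma^{-s/2}(G\xi)_{AB}\,\sigma^{-s/2}$. By \eqref{eq:arimoto} and Wick's formula,
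\begin{equation}\label{eq:wick}
\EE\left[F(G\xi)^m\right]\le M^{1-m}\,\EE\Tr(Y^\dagger Y)^m=M^{1-m}\sum_{\nu\in S_m}M^{-|\nu|}t_\nu(\eta),
\end{equation}
where $|\nu|$ is $m$ minus the number of cycles of $\nu$.

We apply Lemma~\ref{lem:buch} to the enlarged family $L^{-1/2}\ket l\otimes\eta_j$, with $1\le l\le L\equiv\lceil M/m\rceil$. For this family, $t_\nu$ equals $L^{-|\nu|}t_\nu(\eta)$, and the two traces in the lemma are $\Tr\eta_E^m$ and $L^{1-m}\Tr\eta_B^m$. So \eqref{eq:row} and \eqref{eq:col} give
\[
|t_\nu(\eta)|\le L^{|\nu|}\,2^m\max\{\lambda,m/M\}^{m-1}.
\]
Since $L\le2M/m$,
\[
\sum_{\nu\in S_m}(L/M)^{|\nu|}=\prod_{i=1}^{m-1}(1+iL/M)\le e^{m-1}.
\]
With $u\equiv\max\{\lambda/M,m/M^2\}$, the right side of \eqref{eq:wick} is therefore at most $2(2eu)^{m-1}$. Taking $m$th roots,
\[
\EE F(G\xi)\le2eu\,(eu)^{-1/m}\le2eu\,M^{2/m}\le8eu\le22u .
\]
Letting $\lambda$ decrease to $N_1(\xi)$ proves the lemma.
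\end{proof}

Now take the minimizer of Lemma~\ref{lem:split}. By \eqref{eq:trivial}, $\EE F(G\psi'')\le\|\psi''\|^2$. The triangle inequality for $\sqrt F$, followed by Minkowski's inequality, gives
\[
\sqrt{\Fb(\rho)}\le\|\psi''\|+\sqrt{22}\,\sqrt{N_1(\psi')/M+2M^{-2}\log M}.
\]
The Cauchy--Schwarz inequality turns this into the upper bound of Theorem~\ref{thm:oneshot}, completing its proof.

\begin{remark}
Applying Lemma~\ref{lem:split} and \eqref{eq:arimoto} to a code itself gives $F(\phi)\le2\,\Xi_M(\phi_X)$. So the same quantity also determines the optimal one-shot fidelity of every channel:
\[
\tfrac14\sup_\rho\Xi_M(\rho)\le F^*\le2\sup_\rho\Xi_M(\rho).
\]
\end{remark}

\subsection{From the mean to almost all codes}

\begin{lemma}\label{lem:typical}
Let $\Fb=\Fb(\rho)$ and $0<\delta<1/2$. Then $\mathbb P_\rho\{F\ge\Fb/\delta\}\le\delta$ and $\mathbb P_\rho\{F\le\delta^3\Fb\}\le\sqrt{10\delta}$.
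\end{lemma}

\begin{proof}
The first bound is Markov's inequality. For the second, view $h\equiv\sqrt{F(G\psi)}$ as a seminorm of the standard complex Gaussian vector $g=\sqrt MG$, and let $b$ be its Lipschitz constant. By the Hahn--Banach theorem, $h\ge b|\langle u|g\rangle|$ for some unit vector $u$. If $b^2\ge\delta\Fb$, this gives $\Pr\{h^2\le\delta^2\Fb\}\le\delta$. Otherwise, the Gaussian Poincar\'e inequality gives $\operatorname{Var}h\le b^2/2\le\delta\Fb/2$. Then $(\EE h)^2\ge3\Fb/4$, and Chebyshev's inequality gives $\Pr\{h^2\le\delta^2\Fb\}\le4\delta$.

The weight $w=\|G\psi\|^2$ has $\EE w=1$ and $\EE w^2\le2$. If $h^2/w\le\delta^3\Fb$, then either $h^2\le\delta^2\Fb$ or $w>1/\delta$. This event has unweighted probability at most $5\delta$, so its weighted probability is at most $\sqrt{10\delta}$ by Cauchy--Schwarz.
\end{proof}

\section{Exact exponent for almost all codes}\label{sec:exponent}

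We now use the channel $n$ times, with $M=\lceil2^{nR}\rceil$. For a single-letter input $\rho$, let $\Lambda_\rho(s)\equiv\log N_s(\psi)$ and
\begin{equation}
\gamma(R,\rho)\equiv\min\Big\{2R,\sup_{0<s<1}\left[sR-\Lambda_\rho(s)\right]\Big\}
=\min\Big\{2R,\sup_{\alpha>1}\tfrac{\alpha-1}\alpha\big[R-\widetilde I_\alpha(X'\rangle B)_\psi\big]\Big\}.
\end{equation}

\begin{theorem}\label{thm:exponent}
For every channel $\cN$, input state $\rho$, and rate $R>0$,
\begin{equation}
\lim_{n\to\infty}-\frac1n\log\Fb(\rho^{\otimes n})=\gamma(R,\rho).
\end{equation}
Moreover, if $\phi$ is drawn from $\mathbb P_{\rho^{\otimes n}}$, then $-\frac1n\log F(\phi)\to\gamma(R,\rho)$ in probability.
\end{theorem}

\begin{proof}
Write $\Lambda=\Lambda_\rho$ and $\Gamma\equiv\sup_{0<s<1}[sR-\Lambda(s)]$. By Theorem~\ref{thm:oneshot} and Lemma~\ref{lem:typical}, it suffices to show that $\Xi_M(\rho^{\otimes n})$ has exponent $\Gamma$. We use the universal-state method of Hayashi and Tomamichel \cite{HT16}, and three facts from their paper:
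\begin{enumerate}
\item $N_s(\psi^{\otimes n})=N_s(\psi)^n$.
\item $\Lambda$ is continuously differentiable on $(0,1)$.
\item There are full-rank permutation-invariant states $\omega_B$ on $B^n$ and $\omega_E$ on $E^n$, and a number $v\ge1$ polynomial in $n$, such that $\sigma\le v\omega_B$ and $\tau\le v\omega_E$ for all permutation-invariant states $\sigma$ and $\tau$.
\end{enumerate}
Since $x/(1+x)\le x^s$, the first fact gives $\Xi_M(\rho^{\otimes n})\le2^{-n\Gamma}$.

For the other direction, let $Z_n$ be the outcome of measuring $\log(\omega_B^{-1}\otimes\omega_E)$ on $\psi^{\otimes n}$. Choose $\tau=\omega_E$ in \eqref{eq:Xi}. By convexity, we may then restrict to permutation-invariant $\sigma$. The third fact and the operator anti-monotonicity of the inverse give
\begin{equation}\label{eq:Z}
\Xi_M(\rho^{\otimes n})\ge\EE\,\frac1{1+vM2^{-Z_n}}\ge\frac1{2v}\,\EE\min\{1,2^{Z_n}/M\}.
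\end{equation}
The same reasoning applies to \eqref{eq:Ns}, because $x^{-s}$ is operator convex and decreasing, while $x^s$ is operator concave and increasing. Choosing first $\tau=\omega_E$ and then $\sigma=\omega_B$ yields
\[
v^{-s}\,\EE\,2^{sZ_n}\le N_s(\psi)^n\le v^s\,\EE\,2^{sZ_n}.
\]
Hence $\frac1n\log\EE\,2^{sZ_n}\to\Lambda(s)$ on $(0,1)$, and in particular $\Lambda$ is convex.

Fix $s\in(0,1)$, and tilt the law of $Z_n$ by $2^{sZ_n}$. Chernoff's bound and the differentiability of $\Lambda$ show that $Z_n/n\to\Lambda'(s)$ in probability under the tilted law. Changing measure in \eqref{eq:Z}, we obtain
\begin{align}
\limsup_{n\to\infty}-\frac1n\log\Xi_M(\rho^{\otimes n})
&\le s\Lambda'(s)-\Lambda(s)+[R-\Lambda'(s)]_+\nonumber\\
&\le\Gamma+(1-s)[R-\Lambda'(s)]_++s[\Lambda'(s)-R]_+ .
\end{align}
If $\Lambda'(s)=R$ for some $s$, the last two terms vanish there. Otherwise $\Lambda'<R$ everywhere or $\Lambda'>R$ everywhere. As $\Lambda'$ is non-decreasing, the two terms then tend to zero as $s\to1$ or as $s\to0$, respectively.
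\end{proof}

\begin{remark}
The convex function $\Lambda_\rho$ vanishes at zero, and its slope there is the coherent information. So for $R>0$, the exponent is positive exactly when $R$ exceeds the coherent information of $\rho$. The term $2R$ is the exponent of a decoder that ignores its input. It matters only when the coherent information is negative.
\end{remark}

\subsection{Evaluation for the quantum erasure channel}

For $\cN_p$, the state $\psi_{X'B}$ has a received block and an erased block. By data processing, we may take $\sigma=w\sigma'\oplus(1-w)\ket e\bra e$ in \eqref{eq:Ns}. With $\alpha=1/(1-s)$, the norm there is
\[
\left[w^{1-\alpha}a^\alpha+(1-w)^{1-\alpha}b^\alpha\right]^{1/\alpha},\qquad a=(1-p)\Tr\rho\,\sigma'^{-s},\quad b=p\|\rho\|_\alpha .
\]
Its minimum over $w$ is $a+b$. Writing $\|\rho\|_r=(\Tr\rho^r)^{1/r}$ also for $r<1$, we have $\inf_{\sigma'}\Tr\rho\,\sigma'^{-s}=\|\rho\|_{1/(1+s)}$. Thus
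\begin{equation}\label{eq:Lerasure}
\Lambda_\rho(s)=\log\left[(1-p)\|\rho\|_{1/(1+s)}+p\|\rho\|_{1/(1-s)}\right].
\end{equation}

\begin{corollary}\label{cor:erasure}
Let $0<p\le1/2$, let $K$ be binomial with parameters $n$ and $p$, and put
\begin{equation}\label{eq:Xin}
\Xi\equiv\EE\,\frac1{1+Md^{\,2K-n}}.
\end{equation}
For all $n\ge1$ and $M\ge2$, the mean fidelity of a Haar-random code for $\cN_p^{\otimes n}$ lies between $\Xi/4$ and $100\,\Xi$. For $R>0$, the exponent of almost all codes is
\begin{equation}\label{eq:haar}
\gamma(R,\pi)=\max_{0\le s\le1}\left\{sR-\log\left[(1-p)d^s+pd^{-s}\right]\right\}.
\end{equation}
\end{corollary}

\begin{proof}
We first show that $\Xi_M(\pi^{\otimes n})=\Xi$. The function $J$ is unchanged when $\sigma$ and $\tau$ are both conjugated by $\bigotimes_i(U_i\oplus1)$, with $U_i\in U(d)$. Under this action, each of $B^n$ and $E^n$ splits into inequivalent irreducible blocks, one for each erased set $S$. The invariant states are therefore $\sigma=\bigoplus_Sw_S\pi$ and $\tau=\bigoplus_Sw'_S\pi$, and for these
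\[
J=\sum_S\mu(S)\frac{x_Sw'_S}{x_Sw'_S+w_S},\qquad\mu(S)\equiv p^{|S|}(1-p)^{n-|S|},\quad x_S\equiv d^{\,n-2|S|}/M.
\]
Choose $w_S=w'_S$ proportional to $\mu(S)x_S/(1+x_S)^2$. At this point $\partial J/\partial w_S$ and $\partial J/\partial w'_S$ do not depend on $S$. The gradients of $J$ in $\sigma$ and $\tau$ are scalar on each block by Schur's lemma, so both are multiples of the identity. Since $J$ is convex--concave, this is a saddle point, and its value is $\Xi$.

Because $\Pr\{K\le n/2\}\ge1/2$, we have
\begin{equation}\label{eq:floor}
\Xi\ge\frac1{2(1+M)}\ge\frac1{3M}.
\end{equation}
Also $M^{-1}\log M<0.54$, so the additive term in Theorem~\ref{thm:oneshot} is at most $75\,\Xi$. Finally, \eqref{eq:haar} follows from Theorem~\ref{thm:exponent} and \eqref{eq:Lerasure}, since $\Lambda_\pi\ge0$.
\end{proof}

Comparing with \eqref{eq:ww}, we see that $\gamma(R,\pi)>\gamma_{\rm WW}(R)$ at every rate above capacity, and that no further improvement is possible for almost all codes.

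\section{The exceptional codes}\label{sec:exceptional}

Let $\gamma^*(R)\equiv\lim_n-\frac1n\log F^*$ be the exponent of the best code; the limit exists by \cite{CT26}. Theorem~\ref{thm:exponent} gives $\gamma^*(R)\le\gamma(R,\rho)$ for every $\rho$, an inequality that can also be deduced from \cite{CT26}. Since we know the exponent of Haar-random codes exactly, we can now prove a separation.

\subsection{Biased inputs on the erasure channel}

Let $s_*$ be the largest solution in $[0,1)$ of
\begin{equation}\label{eq:sstar}
s=u(s),\qquad u(s)\equiv\tanh\left(s\ln d+\frac12\ln\frac{1-p}p\right).
\end{equation}
It exists because $u(0)\ge0$ and $u(1)<1$, and we have $u(s)<s$ on $(s_*,1]$.

\begin{theorem}\label{thm:exceptional}
Consider $\cN_p$ with $0<p\le1/2$ and $d\ge2$.
\begin{enumerate}
\item If $R>s_*\log d$, then $\gamma^*(R)<\gamma(R,\pi)$.
\item If $p=1/2$ and $d=2$, then $s_*=0$, and $\gamma^*(R)<\gamma_{\rm WW}(R)$ for all sufficiently small $R>0$.
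\end{enumerate}
\end{theorem}

A bias in the input lowers the entropy of both Bob's share and the environment's share. By \eqref{eq:Lerasure}, the environment's entropy is measured at a higher R\'enyi order, and it reacts more strongly. The proof shows that for $s>s_*$ a small bias gives a net gain.

\begin{proof}
We have $\Lambda_\pi'(s)=u(s)\log d$. Hence $sR-\Lambda_\pi(s)$ is strictly concave, with positive slope at $s_*$, and its maximizer $s_R$ on $[0,1]$ exceeds $s_*$. Fix $s_0\in(s_*,s_R)$, and take
\[
\rho_\varepsilon\equiv d^{-1}\operatorname{diag}(1+\varepsilon,1-\varepsilon,1,\dots,1).
\]
The power mean $m_r\equiv d^{1-1/r}\|\rho_\varepsilon\|_r$ is non-decreasing in $r$. It equals $1+(r-1)\varepsilon^2/d+O(\varepsilon^4)$, uniformly for $r$ in compact subsets of $(0,\infty)$. With $q_s\equiv(1-u(s))/2$, equation \eqref{eq:Lerasure} reads
\[
2^{\Lambda_{\rho_\varepsilon}(s)-\Lambda_\pi(s)}=(1-q_s)\,m_{1/(1+s)}+q_s\,m_{1/(1-s)} .
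\]
Cap the second order at $1+1/q_1$. Then, uniformly in $s\in(0,1)$, the right side is at least $1+\kappa(s)\varepsilon^2/d-O(\varepsilon^4)$, where
\[
\kappa(s)\equiv q_s\min\left\{\frac s{1-s},\frac1{q_1}\right\}-(1-q_s)\frac s{1+s}.
\]
If the minimum is its first entry, then $\kappa(s)=s(s-u(s))/(1-s^2)$. If it is the second, then $\kappa(s)\ge1/2$, because $q_s\ge q_1$. So $\kappa$ is bounded below by a positive constant on $[s_0,1)$. For each small $\varepsilon>0$, it follows that
\[
\sup_{s_0\le s<1}\left[sR-\Lambda_{\rho_\varepsilon}(s)\right]<\gamma(R,\pi).
\]
On $(0,s_0]$, the function $sR-\Lambda_\pi(s)$ is below $\gamma(R,\pi)$ by a fixed amount, and $\Lambda_{\rho_\varepsilon}\to\Lambda_\pi$ uniformly. Thus $\gamma(R,\rho_\varepsilon)<\gamma(R,\pi)$ for small $\varepsilon$, which proves the first claim.

Now let $p=1/2$ and $d=2$. Then $u(s)=\tanh(s\ln2)<s$ for $s>0$, so $s_*=0$. For a full-rank $\rho$, let $H$ and $H_2$ be the mean and second moment of $-\ln\rho$ in the state $\rho$. Then
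\[
\ln\|\rho\|_{1/(1\pm s)}=\pm sH+\tfrac12s^2(H_2-H^2)+O(s^3).
\]
Substituting in \eqref{eq:Lerasure} gives
\[
\Lambda_\rho(s)=\tfrac12(\ln2)W(\rho)s^2+O(s^3),\qquad W(\rho)\equiv\Tr\rho(\log\rho)^2 .
\]
Since $\Lambda_\rho$ is convex, $\gamma(R,\rho)=(1+o(1))R^2/(2W(\rho)\ln2)$ as $R\to0$. We have $W(\pi)=1$, and the choice $s=R/\ln2$ in \eqref{eq:ww} gives $\gamma_{\rm WW}(R)\ge(1-o(1))R^2/(2\ln2)$. On the other hand,
\[
W\big(\operatorname{diag}(\tfrac56,\tfrac16)\big)=\tfrac56\left(\log\tfrac65\right)^2+\tfrac16(\log6)^2>1.17 .
\]
This proves the second claim.
\end{proof}

\subsection{The fraction of exceptional codes}

We return to an arbitrary channel. Let $D\equiv M|X|$, let $\Fb$ be the Haar mean of $F$, and put $\theta(x)\equiv\arcsin\sqrt{x/F^*}$. It is known that the upper tail of a norm on the sphere is governed by its maximum, up to constants in the exponent \cite{LMS98}. Measuring deviations by angles makes the constants match.

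\begin{theorem}\label{thm:fraction}
For a Haar-random code $\phi$ and $2\Fb\le f<F^*$,
\begin{equation}\label{eq:fraction}
\left[\cos\theta(f)\right]^{2D-2}\le\Pr\{F(\phi)\ge f\}\le\left[\cos\left(\theta(f)-\theta(2\Fb)\right)\right]^{2D-2}.
\end{equation}
In particular, along any sequence with $D\to\infty$, $\Fb/f\to0$, and $\limsup f/F^*<1$,
\begin{equation}\label{eq:ldp}
\ln\Pr\{F(\phi)\ge f\}=(1+o(1))\,D\ln(1-f/F^*).
\end{equation}
\end{theorem}

\begin{proof}
Fix an optimal code $\phi^*$ and its decoder. With this decoder, the fidelity is a positive semidefinite quadratic form in the code, with largest eigenvalue $F^*$ and eigenvector $\phi^*$. Hence $F(\phi)\ge F^*|\langle\phi^*|\phi\rangle|^2$. The lower bound follows because $\Pr\{|\langle\phi^*|\phi\rangle|^2\ge x\}=(1-x)^{D-1}$.

For the upper bound we may assume $f>2\Fb$. The set $\mathcal K\equiv\{F\le2\Fb\}$ has measure at least $1/2$. Suppose $F(\phi)\ge f$. By the Hahn--Banach theorem, there is a vector $y$ with $\operatorname{Re}\langle y|\chi\rangle\le\sqrt{F(\chi)}$ for all $\chi$, and with equality at $\phi$. It satisfies $\sqrt f\le\|y\|\le\sqrt{F^*}$. The latitude $\arcsin(\operatorname{Re}\langle y|\chi\rangle/\|y\|)$ is $1$-Lipschitz in the geodesic metric of the sphere $S^{2D-1}$, so
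\[
\operatorname{dist}(\phi,\mathcal K)\ge\int_{\sqrt{2\Fb}}^{\sqrt f}\frac{dt}{\sqrt{\|y\|^2-t^2}}\ge\theta(f)-\theta(2\Fb)\equiv\vartheta .
\]
By L\'evy's isoperimetric inequality, the points at distance at least $\vartheta$ from $\mathcal K$ have no more measure than the points at distance at least $\vartheta$ from a hemisphere. The latter form a cap of angular radius $r$, where $\sin r=\cos\vartheta$. Its measure is at most $(\sin r)^{2D-1}$, as the substitution $\sin t=\sin r\sin t'$ in $\int_0^r\sin^{2D-2}t\,dt$ shows. This proves \eqref{eq:fraction}.

Convexity of $\arcsin$ gives $\theta(2\Fb)/\theta(f)\le(2\Fb/f)^{1/2}\to0$. Since $\cos\theta(f)$ stays away from zero, the logarithms of the two sides of \eqref{eq:fraction} have ratio tending to one. This proves \eqref{eq:ldp}.
\end{proof}

For $n$ uses of a channel with input dimension $d$, and any $\gamma$ with $\gamma^*(R)<\gamma<\gamma(R,\pi)$, we conclude that
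\begin{equation}
\Pr\{F(\phi)\ge2^{-n\gamma}\}=\exp\left\{-2^{\,n\left[R+\log d+\gamma^*(R)-\gamma\right]+o(n)}\right\}.
\end{equation}
By Theorem~\ref{thm:exceptional}, this applies to $\gamma=\gamma_{\rm WW}(R)$ for the $50\%$ qubit erasure channel at small rates. There the fraction of violating codes is positive, and doubly exponential decay is the true order. The inner exponent $R+\log d-2\gamma$ of \cite{WW14} improves by exactly $\gamma+\gamma^*(R)$.

\section{Conclusion}

We have found the exact strong converse exponent of almost all codes for every finite-dimensional channel. The formula is single-letter whether or not the channel's R\'enyi coherent information is additive. For the erasure channel with $0<p\le1/2$, we know the mean fidelity to within a universal factor at every blocklength. Above the rate $s_*\log d$, the exponent of almost all codes does not extend to all codes.

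We have not evaluated the optimal exponent $\gamma^*(R)$, and we make no claim about exceptional codes at rates $R\le s_*\log d$. We also do not know whether the factor $\log M$ in Theorem~\ref{thm:oneshot} is needed. Without it, the mean fidelity would be within a universal factor of $\Xi_M(\rho)+M^{-2}$ for every channel.

\appendix

\section{Stabilizer codes are not exceptional on the erasure channel}

Call a code for $\cN_p^{\otimes n}$ \emph{flat} if its marginal on each subset of the $n$ inputs is proportional to a projector. Stabilizer codes, with the maximally mixed state of the code space as input, are flat. A strong converse for stabilizer codes over Pauli channels was proved in \cite{T26}. On the erasure channel, we can compare flat codes directly with Haar-random ones.

\begin{proposition}
Let $0<p\le1/2$. Every flat code of size $M\ge2$ for $\cN_p^{\otimes n}$ satisfies
\[
F(\phi)\le(2d+3)\,\Xi\le(8d+12)\,\Fb(\pi^{\otimes n}),
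\]
with $\Xi$ as in \eqref{eq:Xin}.
\end{proposition}

\begin{proof}
Let $H(S)$ be the entropy, to base $d$, of the inputs in $S$, and put $c(S)\equiv H(S^c)-H(S)$. Suppose the set $S$ is erased. By purity, the nonzero eigenvalues of $\phi_{AS^c}$ all equal $d^{-H(S)}$. Hence $\phi_{AS^c}\le d^{-H(S)}I_A\otimes\Pi$, where $\Pi$ is the support projector of $\phi_{S^c}$ and has rank $d^{H(S^c)}$. Bob learns $S$, so \eqref{eq:arimoto} gives
\begin{equation}\label{eq:flat}
F(\phi)\le\sum_S\mu(S)\min\{1,d^{\,c(S)}/M\}.
\end{equation}

Next we argue as in the entropic proof of the quantum Singleton bound \cite{CC97}. For any two sets $S$ and $T$, subadditivity followed by weak monotonicity gives
\[
c(S)+c(T)\le2|S^c\cap T^c|+H(T\setminus S)+H(S\setminus T)-H(S)-H(T)\le2|S^c\cap T^c| .
\]
So for real $t>0$, any two members of the family $\{S^c:c(S)\ge t\}$ share at least $\lceil t\rceil$ elements.

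We now use the weighted form of Katona's intersection theorem \cite{K64,F17}. Let $1\le k\le n$ and $r=\lfloor(n-k)/2\rfloor$, and include each element of $\{1,\dots,n\}$ independently with the same probability, at least $1/2$. Among families in which any two members share at least $k$ elements, the theorem says that the largest probability is attained by the sets containing at least $k+r$ of the first $k+2r$ elements. All these sets have size at least $(n+k-1)/2$. Therefore
\[
\Pr\{c(S)\ge t\}\le\Pr\{n-2K+1\ge t\}\qquad\text{for all }t>0,
\]
the left side being zero for $t>n$. Inserting this in \eqref{eq:flat}, and using \eqref{eq:floor} and $\min\{1,x\}\le2x/(1+x)$, we get
\[
F(\phi)\le\frac1M+d\;\EE\min\{1,d^{\,n-2K}/M\}\le(3+2d)\,\Xi .
\]
The second inequality of the proposition follows from Corollary~\ref{cor:erasure}.
\end{proof}

The codes of Theorem~\ref{thm:exceptional} are thus exponentially better than every stabilizer code of the same rate.

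\end{document}
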